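\documentclass{amsart}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\pib}{\overline{\pi}}

\begin{document}

\title[How long does the equivalence last?]
{How long can a sequentially ordered hidden Markov model imitate a standard one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Chopin2008} asserted that a standard hidden Markov model is equivalent to the sequentially ordered model with the same prior. This equivalence is not exact. We determine for how many observations it holds approximately, and how far a change of prior can extend it. The standard model has $K\to\infty$ states and independent symmetric Dirichlet$(\alpha)$ rows, with $K^{-\gamma}\le\alpha=o(K)$ for some $\gamma<1/2$. Models are compared through the total variation distance between the prior laws of the relabelled hidden path. With the same prior, this distance passes from $0$ to $1$ at sample sizes of order $K\max(\alpha^{1/2},\alpha^{2})$. With the best prior, it does so at order $K\max(\alpha^{1/4},\alpha^{2})$. An explicit prior reaches this second order, and a single sign test shows that no prior, on any number of states, goes further.
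\end{abstract}

\maketitle

In a standard hidden Markov model, $y_t$ has density $f(\cdot|\xi_{s_t})$, where $(s_t)$ is a Markov chain on $\{1,\ldots,K\}$ with transition matrix $Q=(q_{kl})$. Give the \emph{label} $m$ to the $m$-th distinct state visited. Let $z_t$ be the label of $s_t$, and let $m_t=\max(z_0,\ldots,z_t)$. As in data compression \citep{DO}, we call $(z_t)$ the \emph{pattern} of the chain. Its law, when $Q$ is drawn from a prior $\pi$, is denoted by $P$.

The sequentially ordered model of \citet{Chopin2007} generates a pattern directly from a stochastic matrix $\Qb$. It sets $z_0=m_0=1$, draws $X_{t+1}$ from row $z_t$ of $\Qb$, and puts
\begin{equation}\label{eq:seq}
z_{t+1}=\min(X_{t+1},m_t+1),\qquad m_{t+1}=\max(m_t,z_{t+1}).
\end{equation}
Then $y_t$ has density $f(\cdot|\overline{\xi}_{z_t})$. We write $S_{\Qb}$ for the law of this pattern, and $S_{\pib}$ for its mixture over a prior $\pib$.

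According to \citet{Chopin2008}, $P=S_\pi$ whenever $\pi$ is invariant under relabelling and charges only positive matrices. The argument takes the reordered parameter to have law $\pi$, but the order of appearance depends on $Q$, so this does not follow from invariance. For instance, let $K=3$, let $s_0$ be uniform, and let the rows be independent and uniform on the simplex. Then
\[
P(1,2,1,2)=2E[q_{12}^2q_{21}]=\tfrac19,\qquad
S_\pi(1,2,1,2)=E[(q_{12}+q_{13})q_{21}q_{12}]=\tfrac1{12}.
\]

For mixture models, where the $s_t$ are conditionally i.i.d., a change of prior removes this difficulty: putting the weights in size-biased order gives exact equivalence at every sample size. This result of \citet{Pitman} is the closest one that we know of, and it underlies the sampler of \citet{DG}. For Markov chains, the sequentially ordered model is used with unmodified Dirichlet rows, e.g.\ by \citet{Box} with $\alpha=1$. We are not aware of any published bound on the resulting error, or on how much of it another prior can remove. This note answers both questions for Dirichlet rows and large $K$.

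Section 1 states the result and collects some tools. Section 2 bounds the error made by keeping the same prior. Section 3 constructs a better prior for small $\alpha$. Section 4 proves the matching lower bounds. Section 5 draws the consequences for posterior distributions.

\section{Bayesian equivalence at a finite horizon}

Let $\|\cdot\|_T\in[0,1]$ be the total variation distance between two laws of $z_{0:T}$, and set
\[
d_\pi(T)=\|P-S_\pi\|_T,\qquad d_*(T)=\inf_{\pib}\|P-S_{\pib}\|_T .
\]
The infimum runs over all priors on stochastic matrices, whose size may be finite, countably infinite or random. Both distances are non-decreasing in $T$. Limits are taken as $K\to\infty$, with $\alpha$ and $T$ depending on $K$, under two conditions.

\textbf{Condition 1.} Under $\pi$, the rows of $Q$ are independent Dirichlet$(\alpha,\ldots,\alpha)$ vectors. Given $Q$, the law of $s_0$ is either uniform or stationary.

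\textbf{Condition 2.} There is a fixed $\gamma<1/2$ such that $\alpha\ge K^{-\gamma}$.

\begin{theorem}\label{th}
Assume Conditions 1 and 2, and let
\[
T_*=K\max(\alpha^{1/4},\alpha^2),\qquad T_\pi=K\max(\alpha^{1/2},\alpha^2).
\]
\begin{itemize}
\item[(a)] If $\alpha=o(K)$, then $d_*(T)\to0$ when $T/T_*\to0$, and $d_*(T)\to1$ when $T/T_*\to\infty$. The first limit is achieved by a prior on $K\times K$ matrices.
\item[(b)] If $\alpha=o(K)$, then $d_\pi(T)\to0$ when $T/T_\pi\to0$, and $d_\pi(T)\to1$ when $T/T_\pi\to\infty$.
\item[(c)] If $\alpha/K\to\infty$, then $\sup_T d_\pi(T)\to0$.
\end{itemize}
\end{theorem}

For fixed $\alpha$, therefore, every sequentially ordered prior is nearly singular to $P$ as soon as $T/K\to\infty$. Nothing plays the role that the size-biased prior plays for mixtures.

Throughout, $a=K\alpha$ and $L=\log K$. By Condition 2,
\begin{equation}\label{eq:small}
L^r/(K\alpha^2)\to0\qquad\text{for every fixed }r.
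\end{equation}
The letters $c,C$ stand for positive constants that may change from line to line, and `w.h.p.' means with probability tending to one. Passing to subsequences, we may treat $\alpha\le1$ and $\alpha\ge1$ separately. At any given time, $n_{kl}$ is the number of transitions from $k$ to $l$ so far, and $N_k=\sum_l n_{kl}$. We use the same symbols for states and for labels.

\begin{lemma}\label{lem:Q}
Fix $\delta\in(0,1/2]$ and let $q^*=10(\alpha+L)/a$. For large $K$, with probability at least $1-1/K$,
\[
\max_{k,l}q_{kl}\le q^*\qquad\text{and}\qquad\max_{k,l}(Q^2)_{kl}\le(1+3\delta)/K.
\]
\end{lemma}

\begin{proof}
We have $Eq_{kl}^r\le\alpha(\alpha+1)\cdots(\alpha+r-1)/a^r$, so $Ee^{\lambda q_{kl}}\le(1-\lambda/a)^{-\alpha}$ for $0\le\lambda<a$. The choice $\lambda=a/2$ gives $P(q_{kl}>q^*)\le K^{-5}$.

Now condition on row $k$, and suppose that its entries are at most $q^*$. Let $Y=\sum_{j\ne k}q_{kj}q_{jl}$ and $\lambda=\delta a/q^*$. Since the rows are independent, and $-\log(1-u)\le(1+\delta)u$ on $[0,\delta]$, we get $Ee^{\lambda Y}\le e^{(1+\delta)\lambda/K}$. Hence $Y>(1+2\delta)/K$ with probability at most $e^{-\delta^2\alpha/q^*}$. By \eqref{eq:small}, this is eventually below $K^{-5}$, and $q_{kk}q_{kl}\le(q^*)^2=o(1/K)$. A union bound concludes.
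\end{proof}

The stationary law satisfies $\vartheta=\vartheta Q^2$, so on this event it is within $3\delta$ of the uniform law in total variation. As $\delta$ is arbitrary, we may and do take $s_0$ uniform.

Let $\mathcal E$ be the event of Lemma \ref{lem:Q} for $\delta=1/3$. Given $Q\in\mathcal E$, the numbers of visits to $k$ at even and at odd times up to $t$ are each dominated by $1+\mathrm{Bin}(t,2/K)$. The number of transitions to $l$ among the first $\lfloor a\rfloor$ departures from $k$ is binomial, with mean at most $aq^*$. Chernoff's bound shows that, for deterministic $t$, w.h.p.
\begin{equation}\label{eq:counts}
\max_kN_k\le C(t/K+L)\ \text{ at time }t,\qquad
n_{kl}\le C(\alpha+L)\ \text{ whenever }N_k\le a .
\end{equation}

Unless stated otherwise, conditional probabilities refer to the past of the chain, with $Q$ integrated out. They follow P\'olya's rule: if $s_t=k$,
\begin{equation}\label{eq:urn}
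P(s_{t+1}=l\,|\,s_{0:t})=\frac{\alpha+n_{kl}}{a+N_k}.
\end{equation}
Equivalently, with probability $a/(a+N_k)$ the step is \emph{fresh} and goes to a uniform state. Otherwise it \emph{copies} one of the $N_k$ earlier departures from $k$, chosen uniformly.

Let $\tau_m$ be the time at which label $m$ appears, let $F_m=z_{\tau_m+1}$, and let $A_m=\ind\{F_m=m+1\}$. A first departure is always fresh. So $F_m$ is independent of $z_{0:\tau_m}$, and equals each $k\le m$ with probability $1/K$. In particular the $F_m$ are independent. Moreover,
\begin{equation}\label{eq:visit}
P(s_{\tau_m+i}=k,\ \mathcal E\,|\,s_{0:\tau_m})\le2/K\qquad\text{for all }k\text{ and }i\ge1,
\end{equation}
by freshness if $i=1$ and by the bound on $Q^2$ if $i\ge2$.

Finally, we use two standard consequences of optional stopping.

(M1) If $Y\ge0$, if $B$ is predictable and non-decreasing, if $Y_0=B_0=0$, and if $Y-B$ is a martingale, then $P(\sup Y\ge y,\,B_\infty\le b)\le b/y$ \citep{Lenglart}. We call $B$ the compensator, and apply this to weighted counts of events and to sums of squared martingales.

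(M2) If the conditional probabilities of a sequence of adapted events add up to at least $b\to\infty$ w.h.p., then w.h.p.\ at least $(1-o(1))b$ of these events occur.

\section{Equivalence under the same prior}

Under $\pi$, the ratios $g_{kl}=q_{kl}/\sum_{i\ge l}q_{ki}$ are independent Beta$(\alpha,(K-l)\alpha)$ variables, with $g_{kK}=1$, and $q_{kl}=g_{kl}\prod_{i<l}(1-g_{ki})$. Let $k_l=z_{\tau_l-1}$ be the label from which $l$ is discovered. By symmetry,
\[
P(z_{0:T})=\prod_{l=2}^{m_T}(K-l+1)\cdot E\prod_{k,l}q_{kl}^{n_{kl}}.
\]
To obtain $S_\pi(z_{0:T})$, one drops the first product, and removes one factor $g_{k_ll}$ from the expectation for each $l\ge2$. (This is the generalised Dirichlet structure used by \citealp{Box}.) Define
\[
h_{kl}=\frac{\alpha+n_{kl}}{(K-l+1)\alpha+\sum_{i\ge l}n_{ki}}.
\]
If $k=k_l$, let $h'_{kl}$ be the same fraction with numerator and denominator both reduced by one. Otherwise let $h'_{kl}=h_{kl}$. Suppose that $z_t=k$ and $l\le m_t$. Given the past and $z_{t+1}\ge l$, the probability of $z_{t+1}=l$ is $h_{kl}$ under $P$ and $h'_{kl}$ under $S_\pi$. Also, with counts taken at time $T$,
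\begin{equation}\label{eq:ratio}
\frac{P(z_{0:T})}{S_\pi(z_{0:T})}=\prod_{l=2}^{m_T}(K-l+1)h'_{k_ll}.
\end{equation}

We first show that, for large $K$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
E_P\log\frac{P(z_{0:T})}{S_\pi(z_{0:T})}\le\min\Big(\frac{5T}{K\alpha^2},\frac K\alpha\Big).
\end{equation}
Let $z_t=k=k_l$ with $l<K$, and write $h'_{kl}=u/v$ and $h_{kl}=(u+1)/(v+1)$, where $u\ge\alpha$. The divergence between the two corresponding Bernoulli laws is at most
\[
\frac{(h_{kl}-h'_{kl})^2}{h'_{kl}(1-h'_{kl})}=\frac{v-u}{u(v+1)^2}\le\frac1{\alpha(v+1)},
\]
while $P(z_{t+1}\ge l\,|\,z_{0:t})\le(v+1)/a$. By the chain rule, step $t$ contributes at most $Ec_t/(K\alpha^2)$, where $c_t$ is the number of states discovered so far from $s_t$. At most two of these were discovered after time $t-2$, and there are fewer than $K$ discoveries in all. Conditioning on $(Q,s_{0:t-2})$ and using Lemma \ref{lem:Q} gives $Ec_t\le2+E[K\max(Q^2)_{kl}]\le5$. This proves the first bound.

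For the second bound, the logarithm of \eqref{eq:ratio} is at most $\sum_l\{(K-l+1)h_{k_ll}-1\}$. From time $\tau_l$ on, the $l$-th term is a $P$-martingale, since $h_{k_ll}$ is the proportion in a P\'olya urn. Its initial value is $(K-l)/\{(K-l+1)\alpha+1\}\le1/\alpha$. This proves \eqref{eq:KL}.

Pinsker's inequality now gives part (c), and the limits $0$ in (a) and (b) when $\alpha\ge1$.

Now let $\alpha\le1$. If no transition $k\to l$ occurs twice, then \eqref{eq:ratio} is at most one. So $d_\pi(T)$ is at most the $P$-probability of a repeated transition by time $T$. Before the first repeat all steps are fresh, and step $t$ is a repeat with conditional probability at most $2N_{s_t}/a$. Hence
\[
d_\pi(T)\le\sum_{t<T}\frac{2t}{Ka}\le\frac{T^2}{K^2\alpha},
\]
which gives the limit $0$ in (b).

\section{Equivalence under a modified prior}

In this section $\alpha\le1$ and $T=o(K\alpha^{1/4})$. Let $M=T+1$ and $x=M/K$, so that $x^4/\alpha\to0$ and $x\to0$. We stop the pattern at $\tau_M\ge T$, denote it by $z$, and take all counts at that time. It suffices to construct $\pib$ such that, under $P$,
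\begin{equation}\label{eq:goal}
\log\{S_{\pib}(z)/P(z)\}\ge-o_P(1).
\end{equation}
We first show that repeated transitions take only three forms. The prior then plants each form at the right rate in a uniform matrix.

The \emph{successors} of a label are the destinations of its departures, in chronological order. Say that $z$ is \emph{good} if no transition occurs more than twice, if each transition that occurs twice has one of the types below, and if the supports of these transitions are disjoint.
\begin{itemize}
\item Type 1: it is $m\to m+1$, where $m\ge m_0:=\lceil2/\alpha\rceil$ and all successors of $m$ exceed $m$. The support is $\{m\}$.
\item Type 2: it is $k\to m+1$, where $k<m<u<M$, the labels $m$ and $u$ are visited once and have successor $k$, and $k$ has successors $(k+1,m+1,m+1)$. The support is $\{k,m,u\}$.
\item Type 3: it is $m\to k$, where $k<m<u<M$, the label $u$ is visited once and has successor $m$, and $m$ has successors $(k,k)$. The support is $\{m,u\}$.
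\end{itemize}
(In this section $m_0$ always denotes this cut-off.) Let $R$ be the number of transitions that occur more than once.

\begin{lemma}\label{lem:good}
Under $P$, w.h.p.\ $z$ is good and $\max_kN_k\le CL$. Moreover $R=O_P(x^2/\alpha)$.
\end{lemma}

\begin{proof}
Let $s_0=b_0$, and let the fresh steps go to $b_1,b_2,\ldots$, where the $b_i$ are i.i.d.\ uniform. Copies create no label, so the stopped path uses $b_{0:n}$, where $b_n$ is the $M$-th distinct value of $b$. W.h.p., $n<2M$ and no value occurs more than $CL$ times in $b_{0:2M}$. We restrict attention to such $b$.

Call \emph{visit $i$} the visit produced by $b_i$. A \emph{match} is a pair $i<j<n$ with $b_i=b_j$. It \emph{fires} if the departure from visit $j$ copies the departure from visit $i$. Its \emph{footprint} is the set of values $\{b_{i-1},b_i,b_{i+1},b_{j-1}\}$, with $b_{-1}$ omitted. Given $b$, a match fires with probability at most $1/a$, and two distinct matches both fire with probability at most $1/a^2$. So there are $O_P(Kx^2)$ matches and $O_P(x^2/\alpha)$ firings.

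\emph{Step 1: repeats are isolated firings.} There are at most $CML$ matches, and the footprint of each meets those of at most $CL^2$ others. Two matches with intersecting footprints therefore fire with probability at most $CML^3/a^2$, which tends to $0$ by \eqref{eq:small}.

Stop at the first such overlap, or at the first copy that is not a firing. Until then, each firing copies a fresh departure, and so inserts the value $b_{i+1}$ after $b_j$. The inserted values are distinct, so each inserted visit shares its state with at most $CL$ other visits. A copy that is not a firing involves two visits to one state, of which one is inserted. Each such pair of visits produces a copy with conditional probability at most $1/a$. Hence we stop in this second way with probability at most $(CML/a)(CL/a)\to0$.

It follows that w.h.p.\ $\max N_k\le CL$, and that
\[
\sum_k\binom{N_k}2=O_P(Kx^2+Lx^2/\alpha)=O_P(Kx^2).
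\]
Given the past of the chain only, a step from $k$ is fresh and repeats an earlier transition with probability at most $N_k/K$. These probabilities add up to $O_P(x^2)$, so by (M1) w.h.p.\ this never happens. Thus, w.h.p., the repeated transitions are exactly the transitions $b_i\to b_{i+1}$ of the fired matches, each occurs twice, and their footprints are disjoint.

\emph{Step 2: bad matches do not fire.} Call an index $r\le2M$ \emph{single} if $b_r$ occurs only once in $b_{0:2M}$. Call a match $(i,j)$ \emph{bad} if one of the following holds, with occurrences counted in $b_{0:2M}$:
\begin{itemize}
\item[(i)] the label of $b_i$ is below $m_0$, or two occurrences of $b_i$ are at distance at most $2$;
\item[(ii)] $b_i$ occurs at least four times;
\item[(iii)] $b_i$ occurs three times, and an index adjacent to one of them is not single;
\item[(iv)] neither $i+1$ nor $j-1$ is single.
\end{itemize}
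After its first occurrence, a value recurs at most $\mathrm{Bin}(2M,1/K)$ times. So (i) accounts for $O(m_0x)$ matches on average. Suppose that (i) fails. The case $b_{i+1}=b_{j-1}$ of (iv) accounts for $O(M^2/K^2)$ matches. Every other case imposes three independent equalities and has four free indices, so it accounts for $O(M^4/K^3)$ matches. The probability that some bad match fires is therefore
\[
O\Big(\frac{m_0+Kx^4}{a}\Big)=O\Big(\frac1{K\alpha^2}+\frac{x^4}\alpha\Big)\to0 .
\]

\emph{Step 3: the remaining matches.} Let $(i,j)$ be a fired match that is not bad. No other firing inserts a visit to its footprint or changes a departure from it. Its own inserted value $b_{i+1}$ differs from $b_i$, and from $b_r$ for every single index $r\ne i+1$.

Suppose that $b_i$ occurs twice in $b_{0:n}$. If $b_{i+1}$ is a new value, the repeat has type 1. Otherwise $i+1$ is not single, so $j-1$ is. The repeat then has type 3, with $k,m,u$ the labels of $b_{i+1},b_i,b_{j-1}$.

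Suppose that $b_i$ has a third occurrence $r$ in $b_{0:n}$. All indices adjacent to $i,j,r$ are single, so they carry new values. If $r>i$, the repeat has type 1. If $r<i$, it has type 2, with $k,m,u$ the labels of $b_i,b_{i-1},b_{j-1}$.

In each case the support lies in the footprint, so the supports are disjoint.
\end{proof}

\emph{The prior.} Let $\epsilon_m=(K-m)/\{a(m+1)\}$ for $m_0\le m<M$, and $\epsilon_m=0$ otherwise. Note that $\epsilon_m\le1/2$. Let $\lambda=1/(K^3\alpha)$. We draw a $K\times K$ matrix $\Qb$ in two stages, with all choices independent.
\begin{itemize}
\item With probability $\epsilon_m$, row $m$ is the law of $\max(X,m+1)$, where $X$ is uniform on $\{1,\ldots,K\}$. Otherwise row $m$ is uniform.
\item Each of the $\kappa=\binom{M-1}3$ triples $k<m<u<M$ receives a 2-mark with probability $\lambda$, and a 3-mark with probability $\lambda$. A 2-mark overwrites rows $k,m,u$ with the point masses at $m+1,k,k$. A 3-mark overwrites rows $m,u$ with the point masses at $k,m$. Conflicts are resolved arbitrarily.
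\end{itemize}
Let $\pib$ be the law of $\Qb$.

\emph{The likelihood ratio.} Let $U$ be the law of the pattern of an i.i.d.\ uniform sequence. This is also $S_{\Qb}$ for the uniform matrix. The ratio $S_{\Qb}(z)/U(z)$ is a product of one factor per row. A uniform row contributes $1$. A row $m$ modified in the first stage contributes
\[
\Lambda_m=\frac K{K-m}\,\ind\{\text{all successors of }m\text{ exceed }m\},
\]
multiplied by $m+1$ for each repetition of $m\to m+1$.

Let $z$ be good. In $S_{\pib}(z)$, keep only the outcome in which the marks are exactly those describing its repeats of types 2 and 3. Each mark makes the departures from its support certain, whereas under $U$ three of them have probability $1/K$. Each mark thus contributes at least $\lambda K^3=1/\alpha$. A repeat of type 1 contributes at least $\epsilon_m\Lambda_m(m+1)=1/\alpha$. Any other row contributes on average at least $1+\eta_m$, where
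\[
\eta_m=\epsilon_m(\Lambda_m-1)\in[-1/2,1/a].
\]
The supports contain at most $3R$ rows, so
\[
\frac{S_{\pib}(z)}{U(z)}\ge\alpha^{-R}(1-\lambda)^{2\kappa}e^{-3R/a}\prod_{m<M}(1+\eta_m).
\]
On the other hand, \eqref{eq:urn} gives
\[
\frac{P(z)}{U(z)}=(1+1/\alpha)^R\prod_{m<M}\ \prod_{i<N_m}(1+i/a)^{-1}.
\]
By Lemma \ref{lem:good} and \eqref{eq:small}, the quantities $R\alpha$, $R/a$, $\kappa\lambda^2$ and $\sum N_m^3/a^2$ are all $o_P(1)$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we obtain
\begin{equation}\label{eq:LR}
\log\frac{S_{\pib}(z)}{P(z)}\ge\frac1a\sum_{m<M}\binom{N_m}2+\sum_{m<M}(\eta_m-\eta_m^2)-2\kappa\lambda-o_P(1).
\end{equation}

For $m_0\le m<M$, write
\[
\eta_m=\epsilon_m\Big(\frac{KA_m}{K-m}-1\Big)-\frac{D_m}{\alpha(m+1)},
\]
where $D_m$ indicates that $A_m=1$ and that some later successor of $m$ is at most $m$. The first terms are independent and centred. Their variances are at most $1/(K\alpha^2m)$, and so add up to $o(1)$.

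The indicator $D_m$ can switch to $1$ only if $A_m=1$, and only at one of the $N_m-1$ later departures from $m$. Each time, it does so with conditional probability at most $m/K$. So the compensator of $\sum D_m/\{\alpha(m+1)\}$ is at most $\sum A_m(N_m-1)/a$. Likewise, the compensator of $\sum D_m/\{\alpha(m+1)\}^2$ is w.h.p.\ at most $CL^2/(K\alpha^2)\to0$, and it bounds the predictable variation of the previous sum. By (M1),
\[
\sum\eta_m^2=o_P(1),\qquad\sum\eta_m\ge-\frac1a\sum_{m<M}A_m(N_m-1)-o_P(1).
\]

It remains to offset the term $2\kappa\lambda$. We have
\[
\sum_{m<M}\Big\{\binom{N_m}2-A_m(N_m-1)\Big\}
=\sum_{m<M}\binom{N_m-1}2+\sum_{m<M}(1-A_m)(N_m-1)\ge Y_2+Y_3 .
\]
Here $Y_2$ counts the triples $k<m<u<M$ with $F_m=F_u=k$, and $Y_3$ counts those with $F_m=k$ and $F_u=m$. Each count has mean $\kappa/K^2=a\kappa\lambda$. Each is a sum over pairs $(m,u)$ of indicators with mean at most $1/K$. Two of these indicators are independent if their pairs are disjoint, and otherwise are both equal to $1$ with probability at most $1/K^2$. So the variances are $O(K)=o(a^2)$, and $(Y_2+Y_3)/a=2\kappa\lambda+o_P(1)$.

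Substituting in \eqref{eq:LR} proves \eqref{eq:goal}, and hence the limit $0$ in (a).

\section{Non-equivalence under any prior}

Suppose that $\alpha=o(K)$ and $T/T_*\to\infty$. Since $T_*=o(Ka)$, we may decrease $T$ and assume also that $T=o(Ka)$. Put
\[
M=\lfloor\min(T,K)/8\rfloor,\qquad x=M/K,\qquad w=Tx^3/a,\qquad v=(1+\alpha)w .
\]
Then $x\ge c\min(1,\alpha^{1/4})$. Also $w^2/v\to\infty$, because $w^2/v\ge cT/T_*$ if $T\ge K$, and $w^2/v\ge c(T/T_*)^4$ if $T<K$.

The test exploits the exchangeability of the successors of a state, a property familiar from mixtures of Markov chains \citep{Fortini}. Under \eqref{eq:seq}, the first departure from $m$ and a later one are equally likely to go above $m$, and both say the same thing about row $m$. Under $P$, a first departure that goes above $m$ necessarily lands on $m+1$, and reinforces that particular transition.

Divide the steps $t\to t+1$ into three phases: $t<\tau_M$, then $\tau_M\le t<\tau_{2M}$, then the next $\lfloor T/2\rfloor$ steps. Let $m<M$. If $m$ is visited in phase 2, let $A'_m$ indicate that its first departure in that phase goes to a label above $m$, and set $e_m=A_m-A'_m$. Otherwise set $e_m=0$. Define
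\[
H_m=\sum_{t\text{ in phase 3},\ z_t=m}\big(\ind\{z_{t+1}=m+1\}-\hat p_t\big),\qquad\hat p_t=\frac{\alpha+j_t}{a+i_t},
\]
where $i_t$ counts the earlier departures from $z_t$ in phase 3, and $j_t$ counts those that went to $z_t+1$. Thus $H_m$ depends on phase 3 only. For a small constant $c_0>0$, let
\[
W=\sum_{m<M}e_mH_m,\qquad V=\sum_{m<M}e_m^2H_m^2,\qquad
\mathcal R=\{\tau_{2M}\le T/2,\ W\ge c_0w,\ V\le w\sqrt v\}.
\]
The event $\mathcal R$ is determined by $z_{0:T}$.

\begin{lemma}\label{lem:null}
For every stochastic matrix $\Qb$, finite or infinite,
\[
S_{\Qb}(\mathcal R)\le\exp\{-c_0^2w/(2\sqrt v)\}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Qb$ has at least $2M$ rows, since otherwise $\tau_{2M}=\infty$. Generate the phases by three independent chains $(z_t,m_t)$ obeying \eqref{eq:seq}, started at $(1,1)$, $(M,M)$ and $(2M,2M)$. By the strong Markov property, their concatenation has the right law on $\{\tau_{2M}<\infty\}$. For the first chain, draw in advance the first sample from each row $m<M$. Then all the $A_m$ are defined. They are independent Bernoulli variables with means $r_m=\sum_{l>m}\overline q_{ml}$, and are independent of the other two chains.

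Condition on the third chain, which fixes the $H_m$. Run the second chain until $2M$ appears, if it ever does. Each time it first visits a label $m<M$, reveal both $A_m$ and its next step. Given everything revealed before, $A_m$ and $A'_m$ are independent Bernoulli$(r_m)$ variables. So the successive terms $e_mH_m$ are conditionally symmetric. As in \citet{dlP}, the inequality $\cosh u\le e^{u^2/2}$ then gives $E\exp(\beta W-\beta^2V/2)\le1$ for every $\beta$. Apply Markov's inequality with $\beta=c_0/\sqrt v$.
\end{proof}

This bound tends to $0$, and is preserved by mixing over $\Qb$. To finish (a), we show that $P(\mathcal R)\to1$. Let $J=\{m:M/2\le m<M,\ A_m=1\}$.

\begin{lemma}\label{lem:two}
For any $M\le K/8$ with $M^2/K\to\infty$, the following hold w.h.p.\ under $P$: $\tau_{2M}\le4M$; all $N_k$ are at most $CL$ at time $\tau_{2M}$; and at least $Mx/16$ labels of $J$ are visited in phase 2.
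\end{lemma}

\begin{proof}
By \eqref{eq:counts}, $N_k\le CL=o(a)$ up to time $4M$. During that time, each step before $\tau_{2M}$ finds a new label with conditional probability at least $2/3$. So (M2) gives the first two claims.

Since $P(A_m=1)\ge7/8$, w.h.p.\ $|J|\ge M/4$. Consider $F_M,\ldots,F_{2M-1}$ in turn. As long as they have hit fewer than $M/8$ labels of $J$, the next one hits a further label of $J$ with probability at least $x/8$. So (M2) gives the last claim.
\end{proof}

\emph{Phases 1 and 2.} Let $I^\pm=\{m:e_m=\pm1\}$ and $I=I^+\cup I^-$. We claim that
\begin{equation}\label{eq:I}
|I^+|\ge cKx^3\ \text{ w.h.p.},\qquad|I|=O_P(Kx^3).
\end{equation}
In phase 2, a departure from $m\in J$ goes to a label at most $m$ with conditional probability at least $m\alpha/(a+CL)\ge x/4$. Since $Kx^3\to\infty$, the lower bound follows from Lemma \ref{lem:two} and (M2).

For the upper bound, apply \eqref{eq:visit} to the $4M$ steps after $\tau_M$. Phase 2 visits $O_P(Mx)$ labels below $M$. Only $O_P(Mx^2)$ of them have $A_m=0$, because $E\sum_{m<M}(1-A_m)\le Mx$. This bounds $|I^-|$. At each first visit, $A'_m=0$ has conditional probability at most $x+CL/a\le2x$. So (M1) bounds $|I^+|$, and \eqref{eq:I} is proved.

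Let $n^0_m$ and $N^0_m$ be the values of $n_{m,m+1}$ and $N_m$ at time $\tau_{2M}$, and let $Z=\sum_{m<M}(n^0_m-A_m)$. A transition $m\to m+1$ counted in $Z$ either goes to a label that has already appeared, or follows a return to $m$ while $m$ is the largest label. Both events require a step to one prescribed state, which has conditional probability at most $(\alpha+CL)/a$. By (M1), $Z=O_P(x+xL/\alpha)$. Using \eqref{eq:small}, \eqref{eq:I} and $n_m^0\le CL$, we deduce
\begin{equation}\label{eq:Z}
LZ=o_P(Kx^3),\qquad\sum_{m\in I}(n^0_m+1)^2=O_P(|I|+LZ)=O_P(Kx^3).
\end{equation}

\emph{Phase 3.} By \eqref{eq:counts}, w.h.p.\ $N_k\le a/2$ and $n_{kl}\le C(\alpha+L)$ for all $k,l$ up to time $T$. Let $\nu_m$ be the number of departures from $m$ in phase 3. Each step enters $I^+$ with conditional probability at least $|I^+|/(2K)$. So, by (M2) and \eqref{eq:visit},
\begin{equation}\label{eq:nu}
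\sum_{m\in I^+}\nu_m\ge cTx^3\ \text{ w.h.p.},\qquad
\sum_{m<M}u_m\nu_m=O_P\Big(\frac TK\sum_{m<M}u_m\Big),
\end{equation}
for any weights $u_m\ge0$ known at time $\tau_{2M}$.

If $z_t=m$, let $p_t$ be the conditional probability under $P$ that $z_{t+1}=m+1$. By \eqref{eq:urn},
\[
p_t=\frac{\alpha+n^0_m+j_t}{a+N^0_m+i_t},\qquad
p_t-\hat p_t=\frac{n^0_m-N^0_m\hat p_t}{a+N^0_m+i_t}.
\]
Write $H_m=G_m+\Delta_m$, where $\Delta_m$ sums the terms $p_t-\hat p_t$ and $G_m$ is a martingale.

W.h.p., $N^0_m\hat p_t\le CL(\alpha+L)/a=o(1)$ uniformly. Then $p_t-\hat p_t$ lies in $[-1/a,\,n^0_m/a]$, and it is at least $1/(2a)$ when $n^0_m\ge1$. Now $n^0_m\ge1$ on $I^+$, whereas $\sum_{I^-}n^0_m\le Z$. Hence, by \eqref{eq:Z} and \eqref{eq:nu}, w.h.p.
\[
\sum_me_m\Delta_m\ge\frac1{2a}\sum_{I^+}\nu_m-\frac1a\sum_{I^-}n^0_m\nu_m\ge cw-o_P(w).
\]
Since $\nu_m\le a$, we also have
\[
\sum_I\Delta_m^2\le\frac1a\sum_I(n^0_m+1)^2\nu_m=O_P(w).
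\]

The compensators of $(\sum e_mG_m)^2$ and of $\sum_IG_m^2$ are at most $\Sigma$, the sum of $p_t$ over the steps of phase 3 with $z_t\in I$. Let $Y$ be the number of these steps with $z_{t+1}=z_t+1$, so that $Y$ has compensator $\Sigma$. As long as every $\nu_m$ is at most $a/2$,
\[
\Sigma\le\Sigma_0+\frac Y2,\qquad\text{where}\quad\Sigma_0=\frac1a\sum_I(\alpha+n^0_m)\nu_m=O_P(v).
\]
Stop just before $\Sigma_0$ exceeds a level $b$ or some $\nu_m$ exceeds $a/2$. The stopped variables satisfy $EY=E\Sigma\le b+EY/2$, so $E\Sigma\le2b$. Therefore $\Sigma=O_P(v)$, and (M1) gives
\[
\sum_me_mG_m=O_P(\sqrt v)=o_P(w),\qquad\sum_IG_m^2=O_P(v).
\]

Altogether, $W\ge c_0w$ w.h.p.\ if $c_0$ is small enough, and $V=O_P(v)=o_P(w\sqrt v)$. By Lemma \ref{lem:two}, $\tau_{2M}\le4M\le T/2$ w.h.p. So $P(\mathcal R)\to1$, and (a) is proved.

\emph{End of the proof of (b).} Let $T/T_\pi\to\infty$. If $\alpha$ is bounded away from $0$, then $T_\pi$ and $T_*$ have the same order, and $d_\pi\ge d_*\to1$. So suppose that $\alpha\to0$, and decrease $T$ so that also $T=o(K)$. Consider the event that, for some $m$ with $A_m=1$, the transition $m\to m+1$ occurs twice by time $T$.

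Under $S_\pi$, each step causes the first such repeat with conditional probability at most $h'_{m,m+1}\le1/(K-m)\le2/K$. So the event has probability at most $2T/K\to0$.

Under $P$, apply Lemma \ref{lem:two} with $M=\lfloor T/8\rfloor$. W.h.p.\ there are at least $Mx/16$ departures from $J$ in phase 2. Each is such a repeat with conditional probability at least $1/(2a)$. Since $Mx/a=x^2/\alpha\to\infty$, the event occurs w.h.p.\ by (M2). This completes the proof of Theorem \ref{th}.

\section{Discussion and extensions}

Theorem \ref{th} concerns the hidden path, but it has consequences for inference, whatever the family $f(\cdot|\xi)$. Let $D(y)$ be the total variation distance between the two posterior laws of $z_{0:T}$, given data $y=y_{0:T}$. Let $B(y)$ be the Bayes factor of the sequentially ordered model against the standard one.

Suppose first that, in both models, the emission parameters are i.i.d.\ from a common prior and independent of the transition matrix. Then $y$ is obtained from the pattern by the same kernel in both models. The joint laws of $(z_{0:T},y)$ are thus at distance $\|P-S_{\pib}\|_T$, and
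\[
E_PD(y)\le2\|P-S_{\pib}\|_T .
\]
Below the thresholds, the two posteriors therefore agree asymptotically for data drawn from the standard model.

In the other direction, take any prior on $(\overline\xi,\Qb)$. Summed over $z_{0:T}$, the minimum of the two joint densities of $(z_{0:T},y)$ is at least the minimum of the two marginal densities of $y$, multiplied by $1-D(y)$. Integrating over $y$ gives
\[
E_P\big[\min\{1,B(y)\}\,\{1-D(y)\}\big]\le1-d_*(T).
\]
Under the assumptions of (a), when $T/T_*\to\infty$, typical data therefore either reject the sequentially ordered model or lead to nearly singular posteriors for the hidden path. We do not claim that noisy observations alone always separate the two models.

For $\alpha$ bounded away from $0$ and $o(K)$, keeping the same prior is optimal in order of magnitude. For $\alpha\to0$ within Condition 2, a change of prior extends the horizon by a factor of order $\alpha^{-1/4}$, and no more. The exponent has a simple reading. The expected number of repeated transitions is of order $T^2/(K^2\alpha)$, and each further coincidence next to a repeat costs a factor $T/K$. A sequentially ordered prior can reproduce repeats with one such coincidence, but not all those with two.

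We have not treated the critical windows $T\asymp T_*$, $T\asymp T_\pi$ and $\alpha\asymp K$, nor priors sparser than Condition 2 allows, such as $\alpha=1/K$. In the last case Lemma \ref{lem:null} still applies, since it assumes nothing about $\Qb$, but the construction of Section 3 would have to be changed.

\end{document}
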